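# A Local-to-Global Principle for the Approximate Solvability of Parametric Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

Equilibrium problems on a weakly compact convex subset of a Banach space are considered. A variational inequality with a uniformly continuous operator is shown to be approximately solvable for every linear parameter, and solvable for a dense set of parameters, provided that each point has a weak neighborhood on which the operator is either essentially monotone or conservative. The alternative may change from point to point, and no global potential is required. The principle is proved for bifunctions with compatible local potentials. It is applied to two kinds of set-valued vector quasi-equilibrium problems whose constraints are semicontinuous and are locally constant wherever potentials are used. A first-order converse gives a pointwise necessary and sufficient condition for $C^1$ quasilinear operators on a Hilbert space that are uniformly continuous on bounded sets.

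## 1. Introduction and Preliminaries

Equilibrium problems provide a common language for optimization problems, variational inequalities and games. In infinite dimensions their solutions are mainly obtained by two mechanisms.

The first is compactness. The theorems of Fan and Brézis [1–3], and their versions for set-valued vector quasi-equilibrium problems [4, 5], need a closedness hypothesis, which in the weak topology is a form of monotonicity; see also [6]. The second is descent. If the problem has a potential, Ekeland's principle and its equilibrium versions [7–9] give approximate solutions without that hypothesis.

The closest converse is due to Ernst and Théra [10]. They proved that a bounded linear operator on a Hilbert space has solvable variational inequalities on all bounded closed convex sets if and only if it is pseudomonotone in the sense of Brézis. In all these works one mechanism acts on the whole feasible set. The degree theory of gradient maps [11] likewise assumes compactness everywhere.

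Fan and Li [5] sought existence without monotonicity, but kept a closedness hypothesis on the whole set. Starting from their two problems, we will show that the two mechanisms can be pasted together: it suffices that one of them is available on a weak neighborhood of each point, with local potentials that agree up to constants (Theorems 2.2–2.4). We will then show that, for differentiable operators, the first-order form of this alternative is necessary for approximate solvability on all weakly compact convex sets and for all linear parameters (Theorem 3.3). For smooth quasilinear operators the two conditions meet (Theorem 4.1).

In what follows, $X$ is a real Banach space and $A\subseteq X$ is nonempty, convex and weakly compact. Topological terms refer to the norm unless the word "weak" is used, and neighborhoods in $A$ are relative. We write $\mathcal V$ for the family of convex, symmetric, weakly open neighborhoods of $0$ in $X$. By the Eberlein–Šmulian theorem, weak closures in $A$ can be described by sequences.

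A bifunction $f:A\times A\to\mathbb R$ is called *admissible* if it is bounded, $f(x,x)=0$, $f(x,\cdot)$ is convex, and $f(\cdot,y)$ is upper semicontinuous for all $x,y\in A$. It is called *essentially monotone at* $u\in A$ if
$$
x_j\rightharpoonup u\quad\Longrightarrow\quad\limsup_j f(x_j,u)\le 0. \tag{1.1}
$$
Equivalently, for each $\eta>0$ we have $f(\cdot,u)<\eta$ on a weak neighborhood of $u$.

A *potential* of $f$ on a convex set $O\subseteq A$ is a bounded uniformly continuous function $\varphi:O\to\mathbb R$ such that
$$
\varphi(x+t(y-x))\le\varphi(x)+tf(x,y)+t\,\omega(t) \tag{1.2}
$$
whenever $x\in O$, $y\in A$, $0<t\le1$ and $x+t(y-x)\in O$. Here $\omega\ge0$ is nondecreasing and $\omega(0+)=0$.

For a uniformly continuous $G:A\to X^*$, the bifunction $f_G(x,y)=\langle G(x),y-x\rangle$ is admissible. We call $G$ essentially monotone at $u$ if $f_G$ is. This is the pointwise form of the condition (QM) of degree theory; see [6]. It holds for monotone, compact and pseudomonotone operators and for their sums.

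We call $G$ *conservative* on a convex set $O$ if its integral around every triangle in $O$ vanishes. There is then a function $\varphi$, unique up to a constant, with
$$
\varphi(x')-\varphi(x)=\int_0^1\langle G(x+s(x'-x)),x'-x\rangle\,ds,\qquad x,x'\in O, \tag{1.3}
$$
and $\varphi$ is a potential of $f_G$.

**Lemma 1.1** (see [12]). *Let $A_1$ be a polytope and $h:A_1\times[0,1]\to A_1$ be continuous. Then $\{(x,s):h(x,s)=x\}$ has a connected subset meeting both $A_1\times\{0\}$ and $A_1\times\{1\}$.*

**Lemma 1.2** (see [13]). *There is a convex Lipschitz function $\psi$ on $A$ with the following property. For all $u\in A$ and $r>0$, there are $\delta>0$ and a weak neighborhood $N$ of $u$ such that $\psi(x)\ge\psi(u)+\delta$ whenever $x\in N$ and $\|x-u\|\ge r$.*

Indeed, by [13] the closed span of $A$ has an equivalent locally uniformly rotund norm $\psi$. If $x^*$ is a norming functional at $u$, then $N=\{x:x^*(x)>\psi(u)-\delta\}$ works for small $\delta$.

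**Lemma 1.3** (see [14]). *Let $x\in A$, $x^*\in X^*$ and $\varepsilon>0$ satisfy $\langle x^*,y-x\rangle\ge-\varepsilon^2$ for all $y\in A$. Then there are $u\in A$ and $u^*\in X^*$ with $\|u-x\|\le\varepsilon$, $\|u^*-x^*\|\le\varepsilon$ and $\langle u^*,y-u\rangle\ge0$ for all $y\in A$.*

Let $Y\ne\{0\}$ be a normed space and $\Lambda,M,Z$ be sets. Let $K:A\times M\to2^A$, $T:A\times\Lambda\to2^Z$ and $F:A\times A\times Z\to2^Y$ have nonempty values, those of $K$ being closed and convex. For $x\in A$, let $C(x)\subseteq Y$ be a closed convex pointed cone and $e(x)\in\operatorname{int}C(x)$. We consider the following problems with a tolerance $\varepsilon\ge0$. For $\varepsilon=0$, the first two are of the form studied in [5].

**PSVQEP 1.** Find $x\in A$ with $d(x,K(x,\mu))\le\varepsilon$ such that every $y\in K(x,\mu)$ admits $z\in T(x,\lambda)$ with
$$
F(x,y,z)+\varepsilon e(x)\subseteq Y\setminus(-\operatorname{int}C(x)).
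$$

**PSVQEP 2.** Find $x\in A$ with $d(x,K(x,\mu))\le\varepsilon$ such that every $y\in K(x,\mu)$ admits $z\in T(x,\lambda)$ with
$$
\big(F(x,y,z)+\varepsilon e(x)\big)\cap\big(Y\setminus(-\operatorname{int}C(x))\big)\ne\emptyset .
$$

**PVI.** Given $\lambda\in X^*$, find $x\in A$ such that $\langle G(x)+\lambda,y-x\rangle\ge-\varepsilon$ for all $y\in A$.

Their solution sets are written $S_1^\varepsilon(\lambda,\mu)$, $S_2^\varepsilon(\lambda,\mu)$ and $S^\varepsilon(\lambda)$.

## 2. Solution Existence

In this section we prove the local-to-global principle. We first deform $A$ into a polytope, moving points little in the weak topology. Where $f$ is essentially monotone, this can be done almost without raising the potentials.

**Lemma 2.1.** *Let $f$ be admissible and essentially monotone at each point of a weakly closed set $D\subseteq A$. Let $\varphi_i$ be potentials of $f$ on finitely many convex sets $O_i$, and let $V\in\mathcal V$ and $\eta>0$. Then there are a polytope $A_0\subseteq A$ and a continuous map $\pi:A\times[0,1]\to A$ such that*

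(i) *$\pi(x,0)=x$, $\pi(x,1)\in A_0$ and $\pi(x,s)\in x+V$;*

(ii) *$\varphi_i(\pi(x,s))\le\varphi_i(x)+\eta$ whenever $A\cap(x+V)\subseteq D\cap O_i$.*

**Proof.** Choose $b>0$ so large that $\|x-x'\|\le e^{-b}\operatorname{diam}A$ implies $x-x'\in V/2$ and, for $x,x'\in O_i$, also $|\varphi_i(x)-\varphi_i(x')|\le\eta/2$. Take one $\omega$ for all the $\varphi_i$. Choose an integer $n>b$ such that $h=b/n$ satisfies $\omega(h)\le\eta/(4b)$.

Each $u\in A$ has a weakly open neighborhood contained in $u+V/(2b)$, on which $f(\cdot,u)\le\eta/(4b)$ if $u\in D$, and which misses $D$ if $u\notin D$. Take a finite subcover with centers $u_k$ and a subordinate weakly continuous partition of unity $\beta_k$. Put $\sigma(x)=\sum_k\beta_k(x)u_k$ and $A_0=\operatorname{co}\{u_k\}$. By convexity,
$$
\sigma(x)-x\in V/(2b)\quad(x\in A),\qquad f(x,\sigma(x))\le\eta/(4b)\quad(x\in D).
$$
Set $x_0=x$ and $x_{k+1}=x_k+h(\sigma(x_k)-x_k)$. Then
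$$
x_n=(1-h)^nx+\big(1-(1-h)^n\big)\bar x,
$$
where $\bar x\in A_0$ depends continuously on $x$. In particular, $\|x_n-\bar x\|\le e^{-b}\operatorname{diam}A$.

Let $\pi(x,\cdot)$ run through the polygon $x_0,\dots,x_n,\bar x$, spending equal time on each edge. Then (i) holds. In the situation of (ii), inequality (1.2) shows that $\varphi_i$ rises by at most $h\eta/(2b)$ along any initial part of each of the first $n$ edges. It rises by at most $\eta/2$ on the last edge. This proves (ii). ∎

**Theorem 2.2.** *Let $f$ be admissible, let $A$ be covered by a weakly open set $U$ and convex weakly open sets $O_i$, and let*

(i) *$f$ be essentially monotone at each point of $U$;*

(ii) *$f$ have a potential $\varphi_i$ on each $O_i$;*

(iii) *$\varphi_i-\varphi_j$ be constant on $O_i\cap O_j$ for all $i,j$.*

*Then for each $\varepsilon>0$ there is $x\in A$ with $f(x,y)\ge-\varepsilon$ for all $y\in A$.*

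The $\varphi_i$ need not come from one function, so a descent process may circle forever. We will instead sort the fixed points of a homotopy by the change of potential around an associated loop. Sorting fixed points by loops is the idea of Nielsen theory [15], and the use of multivalued potentials goes back to Novikov [16].

**Proof.** Assume that every $x\in A$ admits $y\in A$ with $f(x,y)<-\varepsilon$. By compactness we may take the family $\{O_i\}$ finite. Put $O=\bigcup_iO_i$. Urysohn's lemma gives a weakly continuous $\theta:A\to[0,6]$ with $\theta=0$ outside $O$ and $\theta=6$ outside $U$. Put $D=\{\theta\le5\}\subseteq U$.

Scale the function $\psi$ of Lemma 1.2 so that its oscillation is less than $\varepsilon/2$. Replace $f(x,y)$ by $f(x,y)+\psi(y)-\psi(x)$, and $\varphi_i$ by $\varphi_i+\psi$. Since $\psi$ is convex, Lipschitz and weakly lower semicontinuous, all hypotheses persist. Every $x$ still admits $y$ with $f(x,y)<-\varepsilon/2$. Moreover, for $u\in U$ and $r>0$, there are now $\delta_1>0$ and a weak neighborhood $N$ of $u$ with
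$$
f(x,u)\le-\delta_1\quad\text{for } x\in N,\ \|x-u\|\ge r. \tag{2.1}
$$

*Firstly, we select descent directions.* Let $u\in U$. Choose $y_u\in A$ and $r>0$ such that $f(x,y_u)<-\varepsilon/2$ for $\|x-u\|<r$, and take $N,\delta_1$ from (2.1). Choose $t\in(0,1)$ with $t\sup|f|<(1-t)\delta_1$. Shrink $N$ so that $f(\cdot,u)\le t\varepsilon/4$ on $N$. Using convexity in the two cases $\|x-u\|\ge r$ and $\|x-u\|<r$, we obtain
$$
\sup_{x\in N}f\big(x,(1-t)u+ty_u\big)<0 .
$$
A finite weakly continuous partition of unity on $D$ now gives $\delta\in(0,\varepsilon/2]$ and a weak-to-norm continuous map $y_0:D\to A$ with $f(x,y_0(x))\le-\delta$.

A locally finite partition of unity for the norm topology gives a continuous $y_1:A\to A$ with $f(x,y_1(x))\le-\varepsilon/2$. Interpolating between $y_0$ and $y_1$ on $\{4\le\theta\le5\}$, we get a continuous map $y:A\to A$, equal to $y_0$ on $\{\theta\le4\}$, such that
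$$
f(x,y(x))\le-\delta,\qquad x\in A. \tag{2.2}
$$

The set $\{y(x)-x:\theta(x)\le4\}$ is weakly compact, and it omits $0$ by (2.2). Using also the weak compactness of $A$ and of $\{\theta\ge1\}\subseteq O$, we can choose $W\in\mathcal V$ such that

(a) $|\theta(x)-\theta(x')|\le1$ if $x-x'\in W$;

(b) $A\cap(x+W)$ lies in some $O_i$ if $\theta(x)\ge1$;

(c) $y(x)-x\notin W$ if $\theta(x)\le4$.

Take one $\omega$ for all the $\varphi_i$, and fix $\tau\in(0,1)$ with $\tau(A-A)\subseteq W/2$ and $\omega(\tau)\le\delta/2$. Apply Lemma 2.1 with
$$
V=\tau W/2,\qquad\eta=\tau\delta/10 .
$$

*Secondly, we construct descending paths.* Given a continuous path $c$ in $O$, divide it into pieces each lying in some $O_i$, and let $I(c)$ be the sum of the increments of the corresponding $\varphi_i$. By (iii), $I(c)$ does not depend on these choices. If $c$ is closed, $I(c)$ is a sum of the constants in (iii). It is therefore unchanged when $c$ is replaced by a uniformly close closed path.

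Let $\chi:[0,6]\to[0,1]$ be continuous, equal to $1$ on $[0,3]$ and to $0$ on $[4,6]$. For $x\in A$ put
$$
z=\pi\big(x,\chi(\theta(x))\big),\qquad g(x)=z+\tau(y(z)-z).
$$
Let $c_x:[0,1]\to A$ follow $\pi(x,\cdot)$ from $x$ to $z$ during $[0,1/2]$, and then the segment from $z$ to $g(x)$. This path depends continuously on $x$ and lies in $x+W$.

If $\chi(\theta(x))>0$, then $A\cap(x+W)\subseteq D$ by (a). Hence (b), Lemma 2.1(ii), (1.2) and (2.2) give
$$
I(c_x)\le-4\eta,\qquad I(c_x|_{[0,s]})\le\eta\quad(0\le s\le1),\qquad\text{if }\theta(x)\ge1. \tag{2.3}
$$

Let $E_0$ be the compact set $\{z+\tau(y(z)-z):z\in A_0\}$. If $\theta(x)\le3$, then $z\in A_0$, $z-x\in V$ and $\theta(z)\le4$. By (c), $g(x)-z\notin2V$. Thus
$$
g(x)\in E_0,\qquad g(x)-x\notin V,\qquad\text{if }\theta(x)\le3. \tag{2.4}
$$

Write $x_k=g^k(x)$, and join the paths by setting $\Gamma(x,k+s)=c_{x_k}(s)$ for $0\le s\le1$. Choose an integer $n\ge2$ such that $4n\eta$ exceeds the oscillation of every $\varphi_i$. The set $E=\Gamma(E_0\times[0,n])$ is compact.

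Let $\kappa:[0,6]\to[0,1]$ be continuous, equal to $0$ on $[0,2]$ and to $1$ on $[3,6]$. Define the continuous stopping time
$$
t(x)=1+\sum_{k=1}^{n-1}\ \min_{0\le j<k}\kappa(\theta(x_j))\in[1,n].
$$
It has the following properties.

(d) If $\theta(x)\le2$, then $t(x)=1$.

(e) If $1\le k<t(x)$, then $\theta(x_{k-1})>2$, and hence $\theta(x_k)>1$ by (a).

(f) If $t(x)<n$, then $\Gamma(x,t(x))\in E$.

To see (f), let $j\le n-2$ be the first index with $\theta(x_j)<3$. Then $t(x)\ge j+1$, and $x_{j+1}\in E_0$ by (2.4).

*Finally, we apply Lemma 1.1.* Choose $r>0$ so that $\|x-x'\|\le r$ implies $x-x'\in V$ and, for $x,x'\in O_i$, also $|\varphi_i(x)-\varphi_i(x')|\le\eta$. Cover $E$ by finitely many open balls of radius $r$ centered in $E$. Cover $A\setminus E$ by finitely many sets $(u+V)\setminus E$ with $u\in A$. Averaging all the centers with a subordinate partition of unity gives a continuous map $p$ from $A$ into a polytope $A_1\subseteq A$ such that
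$$
p(x)-x\in V\quad(x\in A),\qquad\|p(x)-x\|\le r\quad(x\in E).
$$
Consider
$$
\Sigma=\{(x,s)\in A_1\times[0,1]:p(\Gamma(x,s\,t(x)))=x\}.
$$
For $(x,s)\in\Sigma$, the point $x'=\Gamma(x,s\,t(x))$ lies in $x+V$. Let $\ell_{x,s}$ be the loop that follows $\Gamma(x,\cdot)$ up to time $s\,t(x)$ and returns from $x'$ to $x$ along a segment.

If $\theta(x)\ge1$, this loop lies in $O$ by (b) and (e). It depends continuously on $(x,s)$, so $J(x,s)=I(\ell_{x,s})$ is locally constant on $\Sigma\cap\{\theta\ge1\}$. If $1\le\theta(x)\le2$, the loop lies in a single $O_i$ by (b) and (d), so $J(x,s)=0$. Setting $J=0$ for $\theta(x)<1$, we obtain a locally constant function on all of $\Sigma$.

Clearly $J=0$ when $s=0$. By Lemma 1.1, there is $(x,1)\in\Sigma$ with $J(x,1)=0$. There are three cases.

If $\theta(x)\le2$, then $x'=g(x)$ lies in $x+V$, contrary to (2.4).

If $\theta(x)>2$ and $t(x)=n$, the outward path contributes at most $-4n\eta$ by (2.3) and (e). The returning segment lies in one $O_i$ and contributes less than $4n\eta$. Hence $J(x,1)<0$.

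If $\theta(x)>2$ and $t(x)<n$, the outward path contributes at most $-4\eta+\eta$, because $t(x)\ge1$. By (f), $\|x-x'\|\le r$, so the returning segment contributes at most $\eta$. Again $J(x,1)<0$.

Each case gives a contradiction, and the theorem follows. ∎

To treat the vector problems, put $\zeta_x(v)=\inf\{s:v\in se(x)-C(x)\}$. Then $v+\varepsilon e(x)\notin-\operatorname{int}C(x)$ if and only if $\zeta_x(v)\ge-\varepsilon$. For fixed $\lambda$ define
$$
f_1(x,y)=\sup_{z\in T(x,\lambda)}\ \inf_{v\in F(x,y,z)}\zeta_x(v),\qquad
f_2(x,y)=\sup_{z\in T(x,\lambda)}\ \sup_{v\in F(x,y,z)}\zeta_x(v).
$$

**Theorem 2.3.** *Fix $(\lambda,\mu)$ and $k\in\{1,2\}$, and let*

(i) *some bifunction $f\le f_k$ satisfy the hypotheses of Theorem 2.2;*

(ii) *$x\mapsto d(y,K(x,\mu))$ be weakly upper semicontinuous for each $y\in A$, and $x\mapsto d(x,K(x,\mu))$ be weakly lower semicontinuous;*

(iii) *$K(\cdot,\mu)$ be constant on each $O_i$.*

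*Then $S_k^\varepsilon(\lambda,\mu)\ne\emptyset$ for every $\varepsilon>0$.*

**Proof.** Put $\beta=(\sup|f|+\varepsilon)/\varepsilon$ and
$$
\tilde f(x,y)=f(x,y)+\beta\,d(y,K(x,\mu))-\beta\,d(x,K(x,\mu)).
$$
By (ii), $\tilde f$ is admissible and essentially monotone on $U$. If $K_i$ is the value of $K(\cdot,\mu)$ on $O_i$, then $\varphi_i+\beta\,d(\cdot,K_i)$ is a potential of $\tilde f$ on $O_i$. These potentials differ by constants on overlaps.

Theorem 2.2 gives $x\in A$ with $\tilde f(x,\cdot)\ge-\varepsilon/2$. Thus
$$
f(x,y)\ge\beta\,d(x,K(x,\mu))-\varepsilon/2,\qquad y\in K(x,\mu).
$$
It follows that $d(x,K(x,\mu))\le\varepsilon$ and that $f_k(x,y)>-\varepsilon$ on $K(x,\mu)$. Hence $x\in S_k^\varepsilon(\lambda,\mu)$. ∎

**Theorem 2.4.** *Let*

(i) *$G:A\to X^*$ be uniformly continuous;*

(ii) *every point of $A$ have a convex weak neighborhood on which $G$ is either essentially monotone at each point or conservative.*

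*Then $S^\varepsilon(\lambda)\ne\emptyset$ for all $\lambda\in X^*$ and $\varepsilon>0$, and $\{\lambda:S^0(\lambda)\ne\emptyset\}$ is dense in $X^*$.*

**Proof.** Both alternatives in (ii) are preserved when $\lambda$ is added to $G$. Potentials given by (1.3) differ by a constant on the intersection of two convex sets. The first assertion therefore follows from Theorem 2.2.

Next, take $x\in S^{\varepsilon^2}(\lambda)$ and apply Lemma 1.3 to $x^*=G(x)+\lambda$. We get $u\in S^0(\lambda')$ with $\lambda'=u^*-G(u)$, and
$$
\|\lambda'-\lambda\|\le\varepsilon+\|G(u)-G(x)\|.
$$
By (i), the right-hand side tends to $0$ with $\varepsilon$. ∎

## 3. Solution Nonexistence

In this section we show that a first-order failure of both alternatives, at a single point, already destroys approximate solvability on some set. We write $|\cdot|$ for the norms of $\ell_2$ and $\mathbb R^2$. A map on $\ell_2$ is called *regular* if it is $C^\infty$ and it and all its derivatives are bounded on bounded sets.

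Lipschitz fields without approximate zeros are known from [17], and the construction along a path follows the idea of [18]. What we need in addition is a finite gradient representation.

**Lemma 3.1.** *There are $R,c>0$, regular functions $h_1,\dots,h_4$ and bounded regular functions $a_1,\dots,a_4$ on $\ell_2$ such that $H=\sum_la_l\nabla h_l$ satisfies*
$$
\|t-H(t)\|_{\ell_1}\le R,\qquad|H(t)|\ge c,\qquad t\in\ell_2 .
$$

**Proof.** *Firstly, we construct a curve.* Let $e_0,e_1,\dots$ be the standard basis. Put $b(s)=\exp(-1/(4-s^2))$ for $|s|<2$, and $b(s)=0$ otherwise. Let $b_0$ be smooth, positive on $(-\infty,2)$ and zero elsewhere. Let $u(s)$ be the unit vector in the direction of
$$
b_0(s)e_0+\sum_{j\ge3}b(s-j)e_j .
$$
Take a smooth function $r$, bounded above and with bounded derivatives, such that $r'>0$ and $r(s)=s$ for $s\le1$. Put $\gamma=ru$. Then $\gamma(s)=se_0$ for $s\le1$, and all derivatives of $\gamma$ are bounded. Both $\gamma(s)$ and $\gamma'(s)$ have at most five nonzero coordinates. We claim that, for some $c_0>0$,
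$$
|\gamma(s)-\gamma(\tilde s)|\ge c_0\min\{1,|s-\tilde s|\},\quad\text{and hence}\quad|\gamma'|\ge c_0. \tag{3.1}
$$

Since $\langle u(s),u(\tilde s)\rangle\in[0,1]$, the distance in (3.1) is at least $|r(s)-r(\tilde s)|/\sqrt2$. This settles the case $\min\{s,\tilde s\}\le4$.

For $s,\tilde s\ge4$, the distance is at least $|u(s)-u(\tilde s)|$. As $(\log b)''<0$, the ratio $b(s-j-1)/b(s-j)$ has positive derivative where both terms are positive. Thus $u$ is an injective immersion on $[4,\infty)$. On this interval $u(s+1)$ is the shift of $u(s)$, and $u(s)\perp u(\tilde s)$ for $|s-\tilde s|\ge4$. Compactness now gives (3.1).

*Secondly, we define the field.* Let $\delta>0$ be small, and consider the tube of points $t$ at distance less than $3\delta$ from $\gamma$. By (3.1), the numbers $s$ with $|t-\gamma(s)|<3\delta$ lie in an interval of length $6\delta/c_0$. On this interval $|t-\gamma(s)|^2$ is strictly convex. Hence $t$ has a unique nearest point $\gamma(s)$, where $s=s(t)$.

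Put $z=t-\gamma(s)$ and $\rho=|z|^2/\delta^2$. Then $z\perp\gamma'$, and the implicit function theorem gives
$$
\nabla s=\gamma'/q,\qquad\nabla\rho=2z/\delta^2,\qquad\text{where }q=|\gamma'|^2-\langle z,\gamma''\rangle\ge c_0^2/2 .
$$
So all derivatives of $s$ and $\rho$ are bounded on the tube. Choose smooth functions as follows:

- $\alpha(\rho)\in[0,1]$ equals $1$ for $\rho\le3$ and $0$ for $\rho\ge4$;
- $\tau(\rho)$ equals $1$ on $[0,1]$, $-1$ on $[3,4]$ and $0$ on $[5,\infty)$, and is nonpositive on $[4,5]$;
- $\chi(\rho)$ equals $1$ for $\rho\le6$ and $0$ for $\rho\ge7$;
- $\kappa(s)\in[0,1]$ equals $0$ for $s\le-2$ and $1$ for $s\ge-1$.

Put $H(t)=t$ outside the tube, and inside it put
$$
H(t)=t-\kappa(\alpha\gamma+\tau\gamma')=(1-\kappa\alpha)t+\kappa\alpha z-\kappa\tau\gamma'.
$$
The vector $t-H(t)$ is bounded and has at most five nonzero coordinates, which gives the $\ell_1$ bound. Since $\gamma'=q(\cos s\,\nabla\sin s-\sin s\,\nabla\cos s)$, the required representation holds with the functions $|t|^2$, $\chi\rho$, $\chi\cos s$ and $\chi\sin s$, the last three being extended by zero.

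*Finally, we bound $|H|$ from below.* Outside the tube, $|H|=|t|\ge3\delta$, because $\gamma(0)=0$.

If $s\le1$, then $H=z+((1-\kappa\alpha)s-\kappa\tau)e_0$ with $z\perp e_0$. For $\rho\ge1$ this gives $|H|\ge\delta$. For $\rho\le1$, the coefficient of $e_0$ is $(1-\kappa)s-\kappa\le-1$.

Let $s\ge1$. Then $\kappa=1$ and $\langle t,\gamma'\rangle=rr'>0$. For $\rho\le3$ we have $H=z-\tau\gamma'$, so $|H|\ge\min\{\delta,c_0\}$. For $3\le\rho\le4$ we have $\langle H,\gamma'\rangle\ge|\gamma'|^2$, so $|H|\ge c_0$. For $\rho\ge4$ we have $H=t+|\tau|\gamma'$, so $|H|\ge|t|\ge2\delta$. ∎

Put $Q=\{t\in\ell_2:\|t\|_{\ell_1}\le R\}$. The next lemma uses the spirals of Nash [19] to move the nonconservative part of $H$ into one plane.

**Lemma 3.2.** *For each $\eta>0$ there are regular maps $\Gamma:\ell_2\to\mathbb R^2$ and $\phi:\ell_2\to\mathbb R$ such that*
$$
\big|\det(\Gamma(t),D\Gamma(t)v)+D\phi(t)v-\langle H(t),v\rangle\big|\le\eta|v|,\qquad t\in Q,\ v\in\ell_2 .
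$$

**Proof.** Adding constants to the $a_l$ changes $H$ by a gradient, which can be absorbed in $\phi$. We may therefore assume $a_l\ge1$. Put $\Gamma_0=0$ and $\Gamma_l=\Gamma_{l-1}+w_l$, where
$$
w_l=(a_l/n_l)^{1/2}(\cos n_lh_l,\ \sin n_lh_l).
$$
Since $\det(w_l,Dw_l)=a_lDh_l$, we have
$$
\det(\Gamma_l,D\Gamma_l)=\det(\Gamma_{l-1},D\Gamma_{l-1})+a_lDh_l+D\big[\det(\Gamma_{l-1},w_l)\big]+2\det(w_l,D\Gamma_{l-1}).
$$
Choose $n_1,\dots,n_4$ successively so large that the last term has norm at most $\eta/4$ on $Q$. Then $\Gamma=\Gamma_4$ and $\phi=-\sum_l\det(\Gamma_{l-1},w_l)$ are as required. ∎

We now let the shape of the feasible set carry this nonlinear field. Curved constraints are put to a related use in the finite-dimensional hardness results of [20].

**Theorem 3.3.** *Let $G:X\to X^*$ be Fréchet differentiable at $x_0$, put $B(u,v)=\langle DG(x_0)u,v\rangle$, and let*

(i) *$B$ be nonsymmetric;*

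(ii) *$B(v_j,v_j)\to-1$ for some weakly null sequence $(v_j)$.*

*Then every neighborhood of $x_0$ contains a nonempty weakly compact convex set $A$ such that, for some $\varepsilon>0$, we have $S^\varepsilon(\lambda)=\emptyset$ for all $\lambda$ in a nonempty open subset of $X^*$.*

**Proof.** By (i), we can choose $u_1,u_2$ with $B(u_1,u_2)-B(u_2,u_1)=2$. Identify their span with $\mathbb R^2$. On it, $B=\det+B_s$ with $B_s$ symmetric.

*Firstly, we construct a convex function.* Put $d=-H$, so that $t+d(t)\in Q$. By Lemmas 3.1 and 3.2, there are $\Gamma$, $\phi$ and $c_1>0$ with
$$
\det(\Gamma,D\Gamma\,d)+D\phi\,d\le-3c_1\quad\text{on }Q.
$$
Let $\Delta\subseteq\mathbb R^2$ be a closed disk, with center $0$ and radius $c_2$, containing $\hat w=\Gamma(t)+D\Gamma(t)d(t)$ for all $t\in Q$. Put $P=Q\times\Delta$. For $z=(t,w)\in P$ define
$$
\hat z=(t+d(t),\hat w)\in P,\qquad\varrho=w-\Gamma(t),\qquad\Phi(z)=\phi(t)+\beta|\varrho|^2 .
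$$
We have $\hat w-w=D\Gamma\,d-\varrho$. Hence, for large $\beta$,
$$
\det(w,\hat w-w)+D\Phi(z)(\hat z-z)\le-3c_1+c_2|\varrho|-2\beta|\varrho|^2\le-2c_1. \tag{3.2}
$$
Fix such a $\beta\ge\|B_s\|$, and put
$$
g(z)=\Phi(z)-\tfrac12B_s(w,w)+\tfrac N2|t|^2,\qquad B_0(z,z')=B(w,w')-N\langle t,t'\rangle .
$$
On $P$, the second derivative of $g$ in a direction $(t',w')$ is at least
$$
(\beta-\|B_s\|)|w'|^2+(N-c_3)|t'|^2,
$$
where $c_3$ does not depend on $N$. Fix $N>0$ so large that $g$ is convex on $P$.

The left side of (3.2) equals $B_0(z,\hat z-z)+Dg(z)(\hat z-z)$. As $D^2g$ is bounded on $P$, there are $s\in(0,1)$ and $c_4>0$ such that $z^+=z+s(\hat z-z)$ satisfies
$$
B_0(z,z^+-z)+g(z^+)-g(z)\le-2c_4,\qquad z\in P. \tag{3.3}
$$

*Secondly, we place the epigraph of $g$ in $X$.* The set
$$
\hat P=\{(z,p):z\in P,\ g(z)\le p\le\textstyle\sup_Pg\}
$$
is bounded, closed and convex in $\ell_2\times\mathbb R^3$, hence weakly compact. By (ii), $X$ is infinite-dimensional. Choose $u_3\notin\operatorname{span}\{u_1,u_2\}$ and $\lambda_0\in X^*$ with $\lambda_0(u_1)=\lambda_0(u_2)=0$ and $\lambda_0(u_3)=1$. Define
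$$
\iota(t,w,p)=\sqrt N\sum_jt_jv_j+w+pu_3 .
$$
Since $v_j\rightharpoonup0$ and $Q$ is bounded in $\ell_1$, the map $\iota$ is weakly continuous on $\hat P$. So $A'=\iota(\hat P)$ is convex and weakly compact.

First take $\|u_3\|$ small. Then pass to a subsequence of $(v_j)$ for which all the numbers
$$
B(v_i,v_j)+\delta_{ij},\quad B(v_j,u_k),\quad B(u_k,v_j),\quad\lambda_0(v_j)
$$
are uniformly small. This is possible by (ii), choosing the terms one at a time. For $x=\iota(z,p)$ and $y=\iota(z^+,g(z^+))$, the $\ell_1$ bound and (3.3) then give
$$
B(x,y-x)+\lambda_0(y-x)\le B_0(z,z^+-z)+g(z^+)-p+c_4\le-c_4 .
$$

*Finally, we rescale.* Put $A=x_0+rA'$ and $\lambda=r\lambda_0-G(x_0)$. With $x,y$ as above,
$$
\langle G(x_0+rx)+\lambda,\ r(y-x)\rangle\le-c_4r^2+o(r^2)
$$
uniformly in $x\in A'$. Fix a small $r>0$ for which the right side is at most $-c_4r^2/2$. Since $A$ is bounded, the conclusion holds with $\varepsilon=c_4r^2/4$ for all parameters near $\lambda$. ∎

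**Remark 3.4.** Weak neighborhoods cannot be replaced by norm neighborhoods in Theorem 2.4. On small balls, $H$ is the identity minus a bounded map with finite-dimensional range. Its restrictions to their intersections with $Q$ are therefore essentially monotone. Nevertheless, $y=t-H(t)\in Q$ gives $\langle H(t),y-t\rangle\le-c^2$ for every $t\in Q$.

**Remark 3.5.** Hypothesis (iii) of Theorem 2.2 cannot be omitted. On $\ell_2$ let $G(x)=-x+Jx$, where $J\ne0$ is skew-adjoint and of finite rank. Take $A$ and $\lambda$ from Theorem 3.3. For small $\eta>0$, the conclusion of Theorem 2.2 fails for
$$
f(x,y)=\langle G(x)+\lambda,y-x\rangle+\eta|y-x|.
$$
However, $-\frac12|x|^2+\langle Ju+\lambda,x\rangle$ is a potential of $f$ on the convex weak neighborhood $\{x\in A:|J(x-u)|<\eta\}$ of any $u\in A$.

## 4. Solvability of Quasilinear Problems

In this section we combine the preceding results. Let $X$ be an infinite-dimensional real Hilbert space, identified with its dual. An operator $G:X\to X$ is called *quasilinear* if
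$$
G(x)=L(x)x+q(x),
$$
where each $L(x)$ is a bounded linear operator, $x_j\rightharpoonup x$ implies $\|L(x_j)-L(x)\|\to0$, and $q$ maps bounded sets to relatively compact sets. Put
$$
m(x)=\inf\Big\{\liminf_j\langle L(x)v_j,v_j\rangle:\ \|v_j\|=1,\ v_j\rightharpoonup0\Big\}.
$$
This is the bottom of the essential spectrum of the symmetric part of $L(x)$.

**Theorem 4.1.** *Let $G$ be quasilinear, of class $C^1$, and uniformly continuous on bounded sets. Then the following statements are equivalent:*

(i) *at every $x\in X$, either $m(x)\ge0$ or $DG(x)$ is self-adjoint;*

(ii) *for every nonempty bounded closed convex $A$, we have $S^\varepsilon(\lambda)\ne\emptyset$ for all $\lambda\in X$ and $\varepsilon>0$;*

(iii) *for every such $A$, the set $\{\lambda:S^0(\lambda)\ne\emptyset\}$ is dense in $X$.*

**Proof.** We first show that (i) implies (ii). Fix $A$ and $\eta>0$, and put $G_\eta(x)=G(x)+\eta x$. Since $|m(x)-m(x')|\le\|L(x)-L(x')\|$, the function $m$ is weakly continuous on $A$. If $x_j\rightharpoonup x$ in $A$, then
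$$
\langle G_\eta(x_j),x_j-x\rangle=\langle L(x)(x_j-x),x_j-x\rangle+\eta\|x_j-x\|^2+o(1).
$$
Thus $G_\eta$ is essentially monotone on the weakly open set $\{x\in A:m(x)>-\eta\}$.

Every other point of $A$ has a convex weak neighborhood on which $m<0$. There $DG_\eta$ is self-adjoint by (i), so $G_\eta$ is conservative by Green's formula on triangles. Theorem 2.4 therefore applies to $G_\eta$. Since $A$ is bounded and $\eta$ is arbitrary, (ii) follows.

Statement (ii) implies (iii) by Lemma 1.3, exactly as in the proof of Theorem 2.4.

Next, assume that (i) fails at $x_0$. The map $k(x)=L(x)x_0+q(x)$ sends bounded sets to relatively compact sets. The difference $G(x)-k(x)=L(x)(x-x_0)$ has derivative $L(x_0)$ at $x_0$. Hence $DG(x_0)-L(x_0)$ is the Fréchet derivative of a compact map, and so it is compact.

As $m(x_0)<0$, a suitably scaled weakly null sequence satisfies hypothesis (ii) of Theorem 3.3. Hypothesis (i) of that theorem holds because $DG(x_0)$ is not self-adjoint. Therefore (iii) fails. ∎

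**Example 4.2.** Let $P:X\to\mathbb R^2$ be bounded, linear and onto, and let $a\in C^2(\mathbb R^2)$ and $b\in C^1(\mathbb R^2,\mathbb R^2)$. Consider
$$
G(x)=a(Px)\,x+P^*\big(\tfrac12\|x\|^2\nabla a(Px)+b(Px)\big).
$$
On a Sobolev space $H_0^1$, this is a nonlocal diffusion operator whose coefficient may change sign. It is the gradient of $\frac12a(Px)\|x\|^2$ plus the load $P^*b(Px)$, and $m(x)=a(Px)$. By Theorem 4.1, its variational inequalities are densely solvable on all bounded closed convex sets if and only if
$$
\partial_1b_2=\partial_2b_1\quad\text{wherever }a<0 .
$$
This holds for $a(w)=1-|w|^2$ and any $b$ equal to $(-w_2,w_1)/|w|^2$ for $|w|\ge1$. In that case $G$ is essentially monotone at no point of $\{m<0\}$, and it has no single-valued potential on that set. Neither classical mechanism covers it.

**Remark 4.3.** The dense set in Theorem 4.1(iii) need not be all of $X$. The operator $G(x)=-x$ satisfies (i) but is not pseudomonotone, so by [10] one of its variational inequalities has no solution. We do not decide whether the dense set is always residual. The converse results of Sections 3 and 4 are proved for PVI only, and not for the vector problems.
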